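\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{condition}[theorem]{Condition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\tr}{tr}

\title{Lattice Cells and Metric Entropy:\\
the Covering Conjecture for $K$-Convex Bodies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We bound the number of codewords needed to record a class of signals, with a prescribed precision in each coordinate, by a lattice count.
Rudelson and Vershynin conjectured that a convex body $X\subset\R^k$ can be covered by $\Sigma(CX)^C$ unit cubes, where $\Sigma$ counts the integer cells contained in all coordinate projections.
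We prove this for origin-symmetric bodies, with $C$ depending only on the $K$-convexity constant of $X$.
This gives dimension-free bounds for all linear images of the unit ball of a fixed uniformly convex space, such as $L^p$ with $1<p<\infty$.
For centered ellipsoids we obtain the exponent $1+\eta$, with a dilation depending only on $\eta>0$. No exponent below $1$ is possible.
\end{abstract}

\section{Introduction}

Suppose that a signal $f\in\R^k$ has $\ell^2$ norm at most $R$, and that its $i$-th coordinate is to be stored with precision $\varepsilon_i$. Iosevich, Vagharshakyan and Wyman \cite{IVW} observed that rounding toward zero produces a codebook of size at most
\[
\tau(k)=\sharp\Big\{u\in\Z^k:\ \sum_i \varepsilon_i^2u_i^2\le R^2\Big\},
\]
and they estimated this number for balanced precisions. The reduction to a lattice count needs the energy to be diagonal. If the coordinates are correlated, rounding can take a signal far outside its class. A long thin ellipsoid may contain just one lattice point and still need a huge codebook.

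This paper asks whether a lattice count governs compression for general energy constraints. Our starting point is that $\tau(k)$ has a second description. It equals the \emph{cell content} $\Sigma$ of the ellipsoid, that is, the total number of unit lattice cubes contained in its coordinate projections. In this form the question is the Covering Conjecture of Rudelson and Vershynin \cite[Conjecture 2.1]{RV}: is
\begin{equation}\label{conj}
N(X,[0,1]^k)\le \Sigma(CX)^C
\end{equation}
for convex bodies $X\subset\R^k$, with $C$ independent of the dimension? Here $N(A,D)$ is the least number of translates of $D$ that cover $A$.

Our main result proves \eqref{conj} for origin-symmetric bodies, with $C$ depending only on the $K$-convexity constant. It applies whenever the energy is measured in a fixed Banach space that does not contain the spaces $\ell_1^n$ uniformly, and the coordinates are arbitrary bounded linear measurements. The precisions need not be balanced, and the dimension need not be related to the energy. For quadratic energies we prove the sharper bound
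\[
N(X,[0,1]^k)\le \Sigma(C_\eta X)^{1+\eta}\qquad(\eta>0).
\]
To our knowledge, \eqref{conj} was not previously known even for all ellipsoids. We do not claim a universal constant for arbitrary convex bodies.

The proof takes place on the dual side. Its core is a robust form of Carath\'eodory's theorem: up to controlled errors, every combination of the measurements can be rewritten using only a set of measurements that is independent in a quantitative sense. Such sets are exactly what the cell content counts. A volume argument and an argument with independent copies then let us sum over all scales while paying for $\ln\Sigma$ only a bounded number of times.

\subsection*{Organization}

Section \ref{s:comp} states the results, and Section \ref{s:free} lists the theorems that we quote. Sections \ref{s:select} and \ref{s:sparse} prove the Carath\'eodory theorem. Sections \ref{s:volume} and \ref{s:copies} sum over scales and complete the proof of the main theorem. Section \ref{s:ell} treats ellipsoids and is independent of Sections \ref{s:select}--\ref{s:copies}.

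\section{Compression}\label{s:comp}

\subsection{The class $\mathcal X$}

Let $\mathcal X\subset\R^k$ be an origin-symmetric convex body, regarded as a class of signals. Let $\|\cdot\|_{\mathcal X}$ be the norm with unit ball $\mathcal X$. Throughout, $\sigma=(\sigma_j)$ denotes independent uniform random signs.

\begin{condition}[$K$-convexity with constant $\kappa$]\label{cond}
For every $n$ and every function $G:\{-1,1\}^n\to\R^k$,
\[
\E\Big\|\sum_{j=1}^n\sigma_j\,\E(\sigma_jG)\Big\|_{\mathcal X}^2\le\kappa^2\,\E\|G\|_{\mathcal X}^2 .
\]
\end{condition}

The condition is invariant under invertible linear maps, and it passes to subspaces, quotients and duals. Ellipsoids satisfy it with $\kappa=1$. By Pisier's theorem \cite{P}, a Banach space $Z$ satisfies it with a finite constant $\kappa(Z)$ exactly when $Z$ does not contain the spaces $\ell_1^n$ uniformly. This includes all uniformly convex spaces, in particular the Lebesgue, Sobolev and Schatten spaces with $1<p<\infty$. If $\varphi_1,\dots,\varphi_k\in Z^*$ are linearly independent, then the closure of
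\begin{equation}\label{image}
\{(\varphi_1(z),\dots,\varphi_k(z)):\ \|z\|_Z\le R\}
\end{equation}
satisfies Condition \ref{cond} with $\kappa=\kappa(Z)$, for all $k$ and $R$.

\subsection{The compression problem}

Fix precisions $\varepsilon_1,\dots,\varepsilon_k>0$. A codebook is a covering of $\mathcal X$ by axis-parallel boxes with these side lengths. Put
\[
X=\{(f(i)/\varepsilon_i)_{i\le k}:\ f\in\mathcal X\},\qquad Q=[0,1]^k .
\]
The smallest codebook has $N(X,Q)$ elements. The bodies $X$ and $\mathcal X$ satisfy Condition \ref{cond} with the same constant.

\subsection{Reduction to a lattice count}

For $S\subset\{1,\dots,k\}$, let $\R^S$ be the space of vectors supported in $S$ and let $P_S$ be the coordinate projection onto it. A \emph{cell} of $\R^S$ is a set $u+[0,1]^S$ with $u\in\Z^S$.

\begin{definition}[Cell content \cite{RV}]
Set
\[
\Sigma(X)=\sum_{S}\sharp\{\text{cells of $\R^S$ contained in }P_SX\},
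\]
where the empty set $S$ contributes $1$.
\end{definition}

Sending a cell to its vertex farthest from the origin is a bijection between the cells of $\R^S$ and the integer vectors whose support is exactly $S$. If $X$ is invariant under sign changes of the coordinates, the cell lies in $P_SX$ precisely when this vertex lies in $X$. For such bodies $\Sigma(X)=\sharp(X\cap\Z^k)$. In particular, $\Sigma(X)=\tau(k)$ in the setting of \cite{IVW}.

\begin{theorem}\label{thm:main}
For every $\kappa\ge1$ there is $C=C(\kappa)\ge1$ such that every origin-symmetric convex body $X\subset\R^k$ satisfying Condition \ref{cond} obeys
\[
N(X,Q)\le\Sigma(CX)^{C}.
\]
\end{theorem}

\begin{theorem}\label{thm:ell}
For every origin-centered ellipsoid $X\subset\R^k$ and every integer $n\ge1$,
\[
N(X,Q)\le\Sigma(C_nX)^{1+1/n},\qquad C_n=408\cdot2^{22n}.
\]
\end{theorem}

Long intervals in $\R^1$ show that no exponent below $1$ is possible.

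Let $v(\mathcal X,t)$ be the largest $|S|$ for which $P_S\mathcal X$ contains a translate of $[0,t]^S$. For convex classes this is the combinatorial, or fat-shattering, dimension at scale $t$.

\begin{corollary}[Sauer--Shelah bound]\label{cor}
Let $\mathcal X\subset[-1,1]^k$ be an origin-symmetric convex body satisfying Condition \ref{cond}. Let $0<t\le1$, $C=C(\kappa)$ and $v=v(\mathcal X,t/C)$. Then
\[
\ln N(\mathcal X,tQ)\le C\,v\ln\frac{2eCk}{vt},
\]
where the right side is read as $0$ if $v=0$.
\end{corollary}

\begin{proof}
Only projections of rank at most $v$ contribute to $\Sigma(C\mathcal X/t)$. Hence
$\Sigma(C\mathcal X/t)\le\sum_{j\le v}\binom kj(2C/t)^j\le(2eCk/vt)^v$.
\end{proof}

\subsection{Relation to earlier work on lattice cells and entropy}

A randomly shifted grid gives $N(X,Q)\le\vol(X+Q)=\sum_S\vol(P_SX)$. This bound also charges projections that contain no cell, and the loss is serious. For the Euclidean unit ball its logarithm has order $k^{2/3}$, whereas $\Sigma(CX)$ is polynomial in $k$. Maurey's empirical method (see \cite{C}) handles that example, but its bounds are expressed through the radius of the class and do not see its combinatorial dimension.

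Rudelson and Vershynin \cite{RV} proved \eqref{conj} for all convex bodies with a dilation of order $\ln\ln k$, and also with constant dilation and a slowly growing exponent. Improving on \cite{ABCH}, they deduced a bound like Corollary \ref{cor} with an additional factor $\ln^{\eta}(k/v)$, and conjectured that this factor can be removed. Aiyer, Mansour, Moran, Shao and Waknine \cite{AMMSW} recently obtained entropy $O(\ln k)$ for general bounded classes, with an implied constant depending on the combinatorial dimension. Corollary \ref{cor} gives the conjectured linear dependence on that dimension under Condition \ref{cond}.

We pass from the dual problem to the original one by duality of entropy. This is known for ellipsoids \cite{AMS} and for $K$-convex bodies \cite{AMST,EM}, and it fails for general bodies \cite{OAI}.

\section{Free sets and three known theorems}\label{s:free}

For $\mu\in\R^k$ put $\|\mu\|=\max_{f\in X}\langle f,\mu\rangle$. We use the following notation.
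\begin{itemize}
\item $B=X^\circ$ is the unit ball of $\|\cdot\|$, and $L$ is the unit ball of the $\ell_1$ norm $\|\cdot\|_1$.
\item $\ell=\ln\Sigma(X)$.
\item For a set $I$ of coordinates, $\|\mu\|_{/I}=\min_{\xi\in\R^I}\|\mu-\xi\|$. This is the support function of $\{f\in X: f=0\text{ on }I\}$.
\item A seminorm $p$ is \emph{admissible} if it is a positive multiple of some $\|\cdot\|_{/I}$. The normed space that it defines, and the dual of that space, inherit Condition \ref{cond}.
\item A set $S$ is \emph{$t$-free for $p$} if $p(\mu)\ge t\|\mu\|_1$ for all $\mu\in\R^S$. We say \emph{$t$-free modulo $I$} if $p=\|\cdot\|_{/I}$, and \emph{$t$-free} if $p=\|\cdot\|$.
\item In Sections \ref{s:free}--\ref{s:copies}, Condition \ref{cond} is assumed, and $c,C$ are positive constants depending only on $\kappa$.
\end{itemize}

A set that is $t$-free modulo $I$, with $t>0$, is $t$-free and disjoint from $I$. Comparing support functions, $S$ is $t$-free exactly when $P_SX\supset[-t,t]^S$. Since $2\lfloor t\rfloor\ge t$ for $t\geq1$,
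\begin{equation}\label{count}
\sum_{S\ t\text{-free}}t^{|S|}\le e^{\ell}\qquad(t\ge1).
\end{equation}
Applied to singletons, this gives
\begin{equation}\label{diam}
L\subset e^{\ell}B .
\end{equation}

A $K$-convex space has nontrivial type, with exponent and constant depending only on $\kappa$ \cite{MP}. An operator from such a space into $L^1$ factors through some $L^r$, $r>1$, after a change of density \cite{M}. For the identity map from $(\R^S,p)$ to $\ell_1^S$ this reads as follows.

\begin{theorem}[Maurey, Pisier]\label{thm:factor}
There is $r=r(\kappa)\in(1,2)$ with the following property. If a nonempty set $S$ is $\varepsilon$-free for an admissible seminorm $p$, then there are $\pi_i>0$ with $\sum_{i\in S}\pi_i=1$ and
\[
\Big(\sum_{i\in S}|\mu_i|^r\pi_i^{1-r}\Big)^{1/r}\le\frac C\varepsilon\,p(\mu)\qquad(\mu\in\R^S).
\]
\end{theorem}

\begin{theorem}[Vershynin \cite{V}]\label{thm:vol}
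Every convex body $A\subset\R^d$ satisfies $\vol(A/10)\le\Sigma(A)$.
\end{theorem}

\begin{theorem}[Artstein, Milman, Szarek, Tomczak-Jaegermann]\label{thm:dual}
Under Condition \ref{cond}, $\ \ln N(X,CQ)\le C\ln N(L,B)$.
\end{theorem}

The last statement is \cite[Theorem 5]{AMST} in the case where the covering body is a cube. See also \cite[Section 2]{EM} for its derivation.

\section{A weighted selection lemma}\label{s:select}

The next lemma is a relative of Elton's theorem \cite{E}, for arbitrary weights and with no upper bound on the seminorm. It uses trace duality in the manner of \cite{FT}, and a counting argument due to Haussler and Long \cite{HL}. We write $w(D)=\sum_{i\in D}w_i$.

\begin{lemma}\label{lem:select}
Let $p$ be admissible, let $t>0$, and let $\theta=1/q$ for an integer $q\ge2$. Let $w_i>0$, $i\in U$, satisfy $w(U)\le2$. Then at least one of the following holds.
\begin{enumerate}
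\item[(a)] Some $D\subset U$ with $w(U\setminus D)\le5\theta$ is $t$-free for $p$.
\item[(b)] There is a $U\times U$ matrix $W$ whose $i$-th row has Euclidean length at most $w_i$, with equality on a set $Z$ such that $w(Z)\ge\theta$, and
\[
\big(\E\,p(W\sigma)^2\big)^{1/2}\le4\kappa t/\theta .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Put $a=2\kappa t/\theta$ and $\Lambda(W)=(\E\,p(W\sigma)^2)^{1/2}$. Let $W$ maximize $a\tr W-\Lambda(W)$ among the matrices whose $i$-th row has length at most $w_i$ for every $i$. The maximum is nonnegative, so $\Lambda(W)\le a\tr W\le2a$. Let $Z$ be the set of rows of full length. If $w(Z)\ge\theta$, then (b) holds. Assume $w(Z)<\theta$ and put $U'=U\setminus Z$.

Let $A$ be any matrix supported on $U'\times U'$. For small $h>0$ the matrix $W+hA$ is a competitor. Maximality and the triangle inequality give $a\tr A\le\Lambda(A)$. Let $p^*$ be the norm dual to $p$. By the Hahn--Banach theorem there is a function $G(\sigma)$ such that $\E\,p^*(G)^2\le1$ and
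\[
\E\langle G,A\sigma\rangle=a\tr A
\]
for all such $A$. Put $f_j=\E(\sigma_jG)$ for $j\in U'$. Taking $A$ with one nonzero entry, we find $f_j(i)=a\delta_{ij}$ for $i,j\in U'$. Condition \ref{cond} gives $\E\,p^*(\sum_j\sigma_jf_j)^2\le\kappa^2$.

Let $\Gamma\subset[-1,1]$ be the symmetric arithmetic progression with $q$ terms and step $2\theta$, and let $\xi$ be uniform in $\Gamma^{U'}$. By the contraction principle, $\E\,p^*(\sum_j\xi_jf_j)^2\le\kappa^2$. Hence the set $\mathcal A$ of those $\xi$ with $p^*(\sum_j\xi_jf_j)\le2\kappa$ has at least $\frac34q^{|U'|}$ elements. Moreover,
\begin{equation}\label{pair}
a|\langle\xi,\mu\rangle|\le2\kappa\,p(\mu)\qquad(\xi\in\mathcal A,\ \mu\in\R^{U'}).
\end{equation}

Consider pairs $(D,h)$, where $D\subset U'$ and each $h_i$, $i\in D$, is one of the $q-1$ midpoints between consecutive terms of $\Gamma$. Say that $\mathcal A$ \emph{shatters} the pair if the vectors $(\xi_i-h_i)_{i\in D}$, $\xi\in\mathcal A$, exhibit all sign patterns.

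Every set $\mathcal A$ shatters at least $|\mathcal A|$ pairs. To see this, use induction on the number of coordinates and split $\mathcal A$ into $q$ slices by the last one. A pair shattered by exactly $n\ge1$ slices is shattered by $\mathcal A$. It also has at least $n-1$ shattered extensions to the last coordinate, obtained by placing the new threshold between the first and last of those slices. Summing over pairs proves the claim.

Call $D$ shattered if some pair $(D,h)$ is. We have shown that
\[
\sum_{D\text{ shattered}}(q-1)^{|D|}\ge\tfrac34q^{|U'|}.
\]
Thus a random set $D$, which keeps each element of $U'$ independently with probability $1-\theta$, is shattered with probability at least $3/4$. By Markov's inequality, $w(U'\setminus D)\le4\theta$ with probability at least $1/2$. Fix $D$ with both properties.

Given $\mu\in\R^D$, choose $\xi,\xi'\in\mathcal A$ exhibiting the sign pattern of $\mu$ and the opposite pattern. Then $\langle\xi-\xi',\mu\rangle\ge2\theta\|\mu\|_1$. By \eqref{pair}, $2a\theta\|\mu\|_1\le4\kappa\,p(\mu)$, that is, $p(\mu)\ge t\|\mu\|_1$. So (a) holds.
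\end{proof}

\section{A robust Carath\'eodory theorem}\label{s:sparse}

We first show that the freeness of a support can be doubled at small cost. The cost is a power of the current freeness, so it can be summed over any number of doublings.

\begin{lemma}\label{lem:double}
There are $\varepsilon_0,a\in(0,1)$, depending only on $\kappa$, with the following property. Let $p$ be admissible and $0<\varepsilon\le\varepsilon_0$. Suppose that $\|\alpha\|_1\le3/2$ and that $\supp\alpha$ is $\varepsilon$-free for $p$. Then $\alpha=\alpha'+\rho+e$, where $\supp\alpha'\subset\supp\alpha$ is $2\varepsilon$-free for $p$, and
\[
p(e)+\|\alpha'\|_1\le\|\alpha\|_1+2\varepsilon^a,\qquad\|\rho\|_1\le5\varepsilon^a .
\]
\end{lemma}

\begin{proof}
We may assume that $S=\supp\alpha$ is nonempty. Take $r$ and $\pi$ from Theorem \ref{thm:factor}, and put
\[
\gamma=1+\frac{r+1}{2(r-1)},\qquad a=\frac1{4+\gamma},\qquad\theta=\frac1{\lceil\varepsilon^{-a}\rceil}.
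\]
We take $\varepsilon_0$ so small that $\theta\le1/4$. Let $\beta\in\R^S$ minimize
\[
\Phi(\beta)=p(\alpha-\beta)+\|\beta\|_1+\theta\sum_{i\in S}\sqrt{\pi_i|\beta_i|}.
\]
By the Cauchy--Schwarz inequality, $\Phi(\beta)\le\Phi(\alpha)\le\|\alpha\|_1+2\theta\le2$. Apply Lemma \ref{lem:select} with $U=\supp\beta$, $w_i=|\beta_i|$ and $t=2\varepsilon$. In case (a), the vectors $\alpha'=P_D\beta$, $\rho=\beta-\alpha'$ and $e=\alpha-\beta$ have the required properties. We now rule out case (b).

In that case let $\mu=W\sigma$, so that $(\E\,p(\mu)^2)^{1/2}\le8\kappa\varepsilon/\theta$. Khintchine's inequality gives $\E|\mu_i|^r\ge cw_i^r$ for $i\in Z$. By Theorem \ref{thm:factor},
\[
\sum_{i\in Z}w_i^r\pi_i^{1-r}\le C\theta^{-r}.
\]
The indices $i\in Z$ with $w_i>A\pi_i$ therefore have total weight at most $CA^{1-r}\theta^{-r}$. This is at most $\theta/2$ if $A$ is a large constant times $\theta^{-(r+1)/(r-1)}$. The other indices in $Z$ then have weight at least $\theta/2$, and so
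\begin{equation}\label{gain}
\sum_{i\in Z}\sqrt{\pi_iw_i}\ge\frac{\theta}{2\sqrt A}\ge c\theta^{\gamma}.
\end{equation}

We compare $\beta$ with $\beta+\theta\mu$. For $i\in U$, the variable $u_i=\theta\mu_i/\beta_i$ is a Rademacher sum of variance at most $\theta^2$, with equality for $i\in Z$. Hence $\E u_i^4\le3\theta^4$ and $\mathbb P(|u_i|>1)\le2e^{-1/(2\theta^2)}$. By the Cauchy--Schwarz inequality,
\[
\E\,u_i^2\mathbf 1_{|u_i|>1}\le e^{-1/(4\theta^2)}.
\]
For every real $u$,
\begin{align*}
\tfrac12\big(|1+u|+|1-u|\big)&\le1+u^2\mathbf 1_{|u|>1},\\
\tfrac12\big(\sqrt{|1+u|}+\sqrt{|1-u|}\big)&\le1-\tfrac18u^2+2u^2\mathbf 1_{|u|>1}.
\end{align*}
Since each $u_i$ is symmetric, these inequalities and \eqref{gain} yield
\[
0\le\E\,\Phi(\beta+\theta\mu)-\Phi(\beta)\le8\kappa\varepsilon+Ce^{-1/(4\theta^2)}-c\theta^{3+\gamma}.
\]
As $\varepsilon\le(2\theta)^{4+\gamma}$, the right side is negative when $\varepsilon_0$ is small enough. This is a contradiction.
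\end{proof}

\begin{theorem}\label{thm:cara}
Assume Condition \ref{cond}. There are $b\in(0,1)$ and $t_*\geq1$, depending only on $\kappa$, such that the following holds. For every $t\ge t_*$, every set $I$ and every $\lambda\in L$, there is a vector $\alpha$ with $\|\alpha\|_1\le2$ whose support is contained in $\supp\lambda$ and is $\sqrt t$-free modulo $I$, such that
\[
\lambda\in\alpha+\R^I+2tB+t^{-b}L .
\]
\end{theorem}

\begin{proof}
Let $p=\|\cdot\|_{/I}/t$ and $\varepsilon=t^{-1/2}$. Among the vectors $\alpha_0\in L$ with $p(\lambda-\alpha_0)=0$ and $\supp\alpha_0\subset\supp\lambda$, choose one with minimal support. Then $p$ is a norm on $\R^{\supp\alpha_0}$. Otherwise we could move along a null vector, in a direction that does not increase the $\ell_1$ norm, until a coordinate vanishes. Hence $\supp\alpha_0$ is $2^{-J}\varepsilon$-free for $p$, for some $J\geq1$.

Apply Lemma \ref{lem:double} successively with parameters $2^{-J}\varepsilon,\dots,2^{-1}\varepsilon$. The $a$-th powers of these parameters have sum at most $C\varepsilon^a$, whatever $J$ is. For large $t_*$ the $\ell_1$ norms therefore stay below $3/2$, and every application is legitimate. We arrive at $\lambda=\alpha+\rho+e$, where $\supp\alpha$ is $\varepsilon$-free for $p$, and
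\[
p(e)+\|\alpha\|_1\le3/2,\qquad\|\rho\|_1\le C\varepsilon^a .
\]
This is the assertion, with $b=a/4$ and $t_*$ large.
\end{proof}

\section{A volume estimate}\label{s:volume}

Theorem \ref{thm:cara} leaves a remainder in $t^{-b}L$, which must be treated again at a coarser scale. If we listed all free sets at every scale, we would pay $\ell$ each time. This section and the next reduce the cost to a convergent series.

Define
\[
t_{n+1}=t_n^{1+b/2},\qquad T_n=\ln t_n .
\]
We fix $t_0\ge t_*$, depending only on $\kappa$, so large that for all $n\ge0$,
\begin{equation}\label{large}
T_n\ge n+5,\qquad t_n^{1/4}\ge20T_n^8,\qquad4t_n^{-b}t_{n+1}\le t_n/2 .
\end{equation}
Let $n_*$ be the first index with $T_{n_*}>\ell$. By \eqref{diam}, $L\subset t_{n_*}B$.

\begin{lemma}\label{lem:volume}
There are sets $I_0\supset I_1\supset\dots\supset I_{n_*}=\varnothing$ such that
\begin{equation}\label{sumI}
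\sum_{n<n_*}T_n|I_n|\le C\ell,
\end{equation}
and such that, for $n<n_*$, every set that is $\sqrt{t_n}$-free modulo $I_n$ has at most $\ell/T_n^3$ elements.
\end{lemma}

\begin{proof}
Start with $I=\varnothing$ and let $n$ decrease from $n_*-1$ to $0$. At stage $n$, look for a set $D$ with $|D|>\ell/T_n^3$ that is $\sqrt{t_n}$-free modulo the current $I$, and add it to $I$. Repeat as long as possible, but at most $\lfloor T_n^3\rfloor$ times. Call the result $I_n$.

Let $D_1,\dots,D_M$ be all the added sets, in order, and let $n(j)$ be the stage of $D_j$. These sets are disjoint. If $D_j$ is the $i$-th set of its stage, put
\[
\omega_j=\frac1{4i^2(n(j)+1)^2}.
\]
Then $\sum_j\omega_j\le1$ and $\omega_j\ge1/(4T_{n(j)}^8)$.

Let $X_j$ be the set of $f\in X$ that vanish on $D_1\cup\dots\cup D_{j-1}$. By the choice of $D_j$, the projection $P_{D_j}X_j$ contains a cube of side $2\sqrt{t_{n(j)}}$. By convexity, $X\supset\sum_j\omega_jX_j$. After projecting this sum to $\R^{I_0}$, each fiber over a point of $\omega_1P_{D_1}X_1$ contains a translate of the projection of $\sum_{j\ge2}\omega_jX_j$. Fubini's theorem, induction and \eqref{large} give
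\[
\vol\big(\tfrac1{10}P_{I_0}X\big)\ge\prod_j\Big(\tfrac15\omega_j\sqrt{t_{n(j)}}\Big)^{|D_j|}\ge\prod_jt_{n(j)}^{|D_j|/4}.
\]
Since $\Sigma(P_{I_0}X)\le\Sigma(X)$, Theorem \ref{thm:vol} implies
\[
\sum_jT_{n(j)}|D_j|\le4\ell .
\]
The $T_n$ form a geometric progression, so \eqref{sumI} follows. The same inequality shows that at most $4T_n^2<\lfloor T_n^3\rfloor$ sets were added at stage $n$. That stage therefore ended because no further set was available.
\end{proof}

\section{Independent copies}\label{s:copies}

The idea of the next lemma is that $m$ random supports, each thinned modulo the others, unite into a single free set. There are at most $e^\ell$ free sets, so one thinned support should cost only about $\ell/m$ to describe.

\begin{lemma}\label{lem:copies}
For each $n<n_*$ there is a family $\mathcal V_n$ of sets of coordinates, each of size at most $2\ell/T_n^2$, such that $\ln|\mathcal V_n|\le C\ell/\sqrt{T_n}$ and
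\[
L\subset\bigcup_{V\in\mathcal V_n}\big(\R^{V\cup I_n}+6t_nB+4t_n^{-b}L\big).
\]
\end{lemma}

\begin{proof}
We drop the index $n$, and put $s=\ell/T^3$ and $m=\lceil T\rceil$. For each set $S$ that is $\sqrt t$-free modulo $I$, choose a $t^{-1}$-net of $2L\cap\R^S$ in the $\ell_1$ norm, with at most $(1+4t)^{|S|}\le t^{3|S|/2}$ points. Let $\mathcal F$ be the union of these nets. By \eqref{count}, $|\mathcal F|\le e^{3\ell}$. By Lemma \ref{lem:volume}, every vector of $\mathcal F$ has support of size at most $s$. Theorem \ref{thm:cara} gives
\begin{equation}\label{first}
L\subset\mathcal F+\R^I+2tB+2t^{-b}L .
\end{equation}

Let $\mathcal G\subset\mathcal F$ be nonempty. Draw $\alpha_1,\dots,\alpha_m$ independently and uniformly from $\mathcal G$. Put $S_j=\supp\alpha_j$ and $F_j=\bigcup_{i\ne j}S_i$. Apply Theorem \ref{thm:cara} to $\alpha_j/2$ and the set $I\cup F_j$. We obtain a set $D_j\subset S_j$ that is $\sqrt t$-free modulo $I\cup F_j$ and satisfies
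\begin{equation}\label{second}
\alpha_j\in\R^{D_j\cup F_j\cup I}+4tB+2t^{-b}L .
\end{equation}
The sets $D_j$ are pairwise disjoint. If $\mu=\sum_j\mu_j$ with $\mu_j\in\R^{D_j}$, then for every $j$,
\[
\|\mu\|\ge\|\mu_j\|_{/(I\cup F_j)}\ge\sqrt t\,\|\mu_j\|_1 .
\]
Thus $\bigcup_jD_j$ is $(\sqrt t/m)$-free, and hence $m$-free by \eqref{large}. A set $U$ has $m^{|U|}$ ordered partitions into $m$ possibly empty parts. By \eqref{count}, the tuple $(D_1,\dots,D_m)$ takes at most $e^\ell$ values.

Call a set $D$ \emph{popular} if $\mathbb P(D\subset S_1)\ge(2e^\ell)^{-1/m}$. Since $\sum_D\mathbb P(D\subset S_1)\le2^s$, there are at most $2^s(2e^\ell)^{1/m}$ popular sets. A given tuple can occur only if its $j$-th member lies in $S_j$ for every $j$. If none of its members is popular, this has probability at most $(2e^\ell)^{-1}$, by independence. So with probability at least $1/2$ some $D_j$ is popular.

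Consequently we can fix an index $j$ and the values of all $\alpha_i$, $i\ne j$, so that $D_j$ is popular for at least a fraction $1/(2m)$ of the choices $\alpha_j\in\mathcal G$. The set $F_j$ is now fixed. Put into $\mathcal V$ all sets $D\cup F_j$ with $D$ popular. They have size at most $ms\le2\ell/T^2$. By \eqref{second}, the sets $\R^{V\cup I}+4tB+2t^{-b}L$, $V\in\mathcal V$, cover at least a fraction $1/(2m)$ of $\mathcal G$.

Start with $\mathcal G=\mathcal F$ and repeat on the uncovered part. After at most $6m\ell+1$ rounds, all of $\mathcal F$ is covered. Together with \eqref{first}, this proves the inclusion. Finally, $5\le T\le\ell$, so
\[
\ln|\mathcal V|\le\ln(6m\ell+1)+s+\frac{\ell+1}m\le\frac{C\ell}{\sqrt T}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $\mathcal W_{n_*}=\{\varnothing\}$, and for $n<n_*$ let
\[
\mathcal W_n=\{V\cup V':\ V\in\mathcal V_n,\ V'\in\mathcal W_{n+1}\}.
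\]
Summing geometric series, we see that $\ln|\mathcal W_n|\le C\ell/\sqrt{T_n}$ and that the members of $\mathcal W_n$ have size at most $C\ell/T_n^2$. We claim that
\begin{equation}\label{near}
L\subset\bigcup_{V\in\mathcal W_n}\big(\R^{V\cup I_n}+12t_nB\big).
\end{equation}
This holds for $n=n_*$. To pass from $n+1$ to $n$, substitute it into the last term of Lemma \ref{lem:copies}. Then use $I_{n+1}\subset I_n$ and the inequality $6t_n+4t_n^{-b}\cdot12t_{n+1}\le12t_n$, which follows from \eqref{large}.

Consider the points of $L$ in one ball $z+13t_{n+1}B$. By \eqref{near}, each lies within distance $12t_n$ of one of the sets
\[
\R^{V\cup I_n}\cap(z+25t_{n+1}B),\qquad V\in\mathcal W_n .
\]
Such a set has diameter at most $50t_{n+1}$ and dimension at most $d_n=|I_n|+C\ell/T_n^2$. Comparing volumes, it is covered by $(1+100t_{n+1}/t_n)^{d_n}\le e^{CT_nd_n}$ translates of $t_nB$. Therefore
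\[
\ln N(L,13t_nB)\le\ln N(L,13t_{n+1}B)+\frac{C\ell}{\sqrt{T_n}}+CT_n|I_n| .
\]
We sum over $n<n_*$, using \eqref{sumI} and $N(L,13t_{n_*}B)=1$. This gives
\[
\ln N(L,13t_0B)\le C\ln\Sigma(X).
\]
The polar of $X/(13t_0)$ is $13t_0B$. Theorem \ref{thm:dual}, applied to that body, now gives $\ln N(X,C'Q)\le C'\ln\Sigma(X)$ with $C'=C'(\kappa)$. Replacing $X$ by $C'X$ completes the proof.
\end{proof}

\section{Ellipsoids}\label{s:ell}

From now on $X$ is an ellipsoid, so $\|\cdot\|$ comes from an inner product $(\cdot,\cdot)$. In this case the Carath\'eodory theorem holds with no remainder in $L$. The penalty used below is the minimax concave penalty from sparse regression \cite{Z}.

\begin{lemma}\label{lem:hilbert}
For every $\lambda\in L$ there is $\alpha\in2L$ with $\frac1{20}$-free support and $\|\lambda-\alpha\|\le\sqrt2$.
\end{lemma}

\begin{proof}
Call $S$ \emph{$t$-stable} if there are $\pi_i>0$ with $\sum_{i\in S}\pi_i\le1$ and
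\begin{equation}\label{stable}
\|\mu\|^2\ge t\sum_{i\in S}\mu_i^2/\pi_i\qquad(\mu\in\R^S).
\end{equation}
By the Cauchy--Schwarz inequality, such a set is $\sqrt t$-free. Put
\[
F(\alpha)=\|\lambda-\alpha\|^2+\|\alpha\|_1 .
\]
Suppose that $S=\supp\alpha$ is $t$-stable and $(1+256t)F(\alpha)\le2$. Let $\psi(u)=32u-u^2$ for $0\le u\le16$ and $\psi(u)=256$ for $u\ge16$. This function is concave, and $0\le\psi(u)\le32u$. Let $\beta\in\R^S$ minimize
\[
F(\beta)+8t\sum_{i\in S}\pi_i\,\psi(|\beta_i|/\pi_i).
\]
Comparison with $\alpha$ gives $F(\beta)\le(1+256t)F(\alpha)\le2$.

Split $\supp\beta$ into $S_1=\{i:0<|\beta_i|<16\pi_i\}$ and the rest $S_2$. For $\mu$ supported in $\supp\beta$, compare $\beta$ with $\beta\pm h\mu$ for small $h$. The $\ell_1$ norm is affine on this segment, and we obtain $\|\mu\|^2\ge8t\sum_{i\in S_1}\mu_i^2/\pi_i$. Averaging with \eqref{stable} gives
\[
\|\mu\|^2\ge2t\sum_i\mu_i^2/\pi_i',\qquad
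\pi_i'=\begin{cases}\pi_i/2,&i\in S_1,\\4\pi_i,&i\in S_2.\end{cases}
\]
Since $\sum_{i\in S_2}\pi_i\le\|\beta\|_1/16\le1/8$, we have $\sum_i\pi'_i\le1$. So $\supp\beta$ is $2t$-stable.

The support of $\lambda$ is $(2^{-J}/400)$-stable for some $J$, and $F(\lambda)\le1$. Apply the step $J$ times, starting from $\lambda$. Throughout, $F\le e^{256/400}<2$. The final support is $\frac1{400}$-stable.
\end{proof}

\begin{lemma}\label{lem:dualell}
$N(L,2B)\le\Sigma(34X)$.
\end{lemma}

\begin{proof}
Let $S$ be $\frac1{20}$-free. Put $s=|S|$, $L_S=L\cap\R^S$ and $B_S=B\cap\R^S$, so that $B_S\subset20L_S$. The ellipsoids $B_S$ and $P_SX$ are polar to each other. By the Blaschke--Santal\'o inequality, the product of their volumes is at least the corresponding product for the cube, which is $2^s\vol(L_S)$. Hence
\[
N(2L_S,\tfrac12B_S)\le\frac{\vol(2L_S+\frac14B_S)}{\vol(\frac14B_S)}\le28^s\frac{\vol(L_S)}{\vol(B_S)}\le\vol(14P_SX).
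\]
Every cell that meets $14P_SX$ lies in $34P_SX$, because $[-1,1]^S\subset20P_SX$. So the right side is at most the number of cells in $34P_SX$. Sum over $S$ and use Lemma \ref{lem:hilbert}, noting that $\sqrt2+\frac12<2$.
\end{proof}

It remains to prove one direction of the duality theorem of \cite{AMS} with an exponent close to $1$. The use of the inner product to pass between a body and its polar goes back to \cite{TJ,BPST}. The idea of combining packings at separated scales is taken from \cite{AMS}.

\begin{lemma}\label{lem:duality}
For every integer $n\ge1$,
\[
\ln N\big(X,\,3\cdot2^{22n}[-1,1]^k\big)\le(1+1/n)\ln N(L,B).
\]
\end{lemma}

\begin{proof}
For integers $u<v$, let $H(u,v)$ be the logarithm of the largest size of a subset of $L\cap2^vB$ with pairwise distances greater than $2^u$. We record three properties.
\begin{itemize}
\item[(i)] $H(u,v)\le H(u-1,v-1)$. To see this, divide the points by $2$.
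\item[(ii)] $H(u,v)\le H(u+6,v)+H(u-1,u+5)$ when $u+6<v$. Cover $L\cap2^vB$ by balls of radius $2^{u+6}$ centered at a maximal separated subset, and apply $x\mapsto(x-z)/2$ in the ball with center $z$.
\item[(iii)] If $u_1\ge3$ and $u_{j+1}\ge v_j+5$ for all $j$, then $\sum_jH(u_j,v_j)\le\ln N(L,B)$.
\end{itemize}
For (iii) it suffices to treat finite sums. Choose $x_j$ from an extremal set for $H(u_j,v_j)$, and form $\sum_{j\ge1}2^{-j}x_j\in L$. If $j$ is the last index at which two choices differ, the distance between the two sums exceeds
\[
2^{u_j-j}-\sum_{i<j}2^{v_i-i+1}\ge2^{u_j-j-1}\ge2 .
\]
So no translate of $B$ contains two of these sums.

Define the linear map $J$ by $\langle Jy,\mu\rangle=(y,\mu)$, so that $JB=X$. Given $y\in B$ and $R>0$, let $y'$ minimize $\frac12\|y-y'\|^2+R\|y'\|_1$. The optimality conditions give
\[
\|J(y-y')\|_\infty\le R,\qquad(y-y',y')=R\|y'\|_1 .
\]
The second relation implies $R\|y'\|_1\le\|y'\|-\|y'\|^2$, so $y'\in B\cap R^{-1}L$. Thus
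\begin{equation}\label{split}
X\subset J(B\cap R^{-1}L)+R[-1,1]^k .
\end{equation}

Put $M=11n$ and $\delta=2^{-M-1}$. For $j\ge0$ put $v_j=(j+2)M$ and $u_j=v_j-M-1$. By \eqref{split} with $R=2^{v_j}$, the body $X$ is covered by $e^{H(u_j,v_j)}$ translates of $\delta X+2^{v_j}[-1,1]^k$. We iterate this for $j=0,1,\dots$, until the remaining multiple of $X$ lies in $[-1,1]^k$. Since $\sum_j\delta^j2^{v_j}=2\cdot2^{2M}$, we obtain
\begin{align*}
\ln N\big(X,3\cdot2^{2M}[-1,1]^k\big)&\le\sum_jH(u_j,v_j)\\
&\le\sum_jH(u_j+6,v_j)+\sum_jH(u_j-1,u_j+5),
\end{align*}
where the second step uses (ii). The first sum in the last line is at most $\ln N(L,B)$, by (iii). By (i), $n$ times the second sum is at most
\[
\sum_j\sum_{i=0}^{n-1}H(u_j-1-11i,\ u_j+5-11i).
\]
The intervals here have length $6$, and their left endpoints are $9,20,31,\dots$, each occurring once. By (iii), this double sum is also at most $\ln N(L,B)$.
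\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:ell}]
Lemma \ref{lem:dualell}, applied to $2X$, gives $N(L,B)\le\Sigma(68X)$. By Lemma \ref{lem:duality},
\[
N(X,\,6\cdot2^{22n}Q)\le\Sigma(68X)^{1+1/n}.
\]
Now replace $X$ by $6\cdot2^{22n}X$.
\end{proof}

\begin{remark}
The measurements in \eqref{image} may be linearly dependent. Replace $Z$ by $Z\oplus_2\ell_2^k$, and add $\delta$ times the $i$-th new coordinate to $\varphi_i$. This does not change $\kappa(Z)$, and a Hilbert space remains a Hilbert space. As $\delta\downarrow0$ the resulting bodies decrease to the original class. The cell content of any fixed dilate is eventually equal to that of the limit, so both theorems remain valid.
\end{remark}

\begin{remark}
Theorems \ref{thm:main} and \ref{thm:ell} are upper bounds. Repeating a measurement can increase $\Sigma(X)$ without changing the codebook size, so no reverse inequality of the same form holds for all ellipsoids. For diagonal ellipsoids there is one, since distinct lattice points are at $\ell_\infty$ distance at least $1$, and hence $\Sigma(X)=\tau(k)\le N(X,\frac12Q)$.
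\end{remark}

\end{document}
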